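# Conditional Limits of Efficient Signature Generation with Abundant Normal Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker can slow down a signature generator by hiding each of an exploit's $n$ critical tokens among $k$ look-alikes. The defender has plenty of normal traffic, and may be willing to accept many false positives in order to miss fewer exploits. With unlimited computation this trade defeats the attack: polynomially many false positives suffice to miss at most $n$ exploits, whatever $k$ is. The efficient algorithm Winnow guarantees only about $n\ln k$.

We show, under computational assumptions, that efficient algorithms cannot make this trade. The bounds hold for randomized algorithms, arbitrary hypotheses and every polynomial budget of false positives. If Learning with Errors is exponentially hard and $\ln k\le n\le k^{O(1)}$, every polynomial-time algorithm can be made to miss $\Omega(n\ln k/(\ln\ln k)^2)$ exploits, for infinitely many $k$. Under a planted dense-subhypergraph assumption with polylogarithmic arity, and for $k$ a large enough power of $n$, the bound becomes $(1-\varepsilon)n\ln k$, which Winnow matches. The same assumptions give a corresponding gap in the number of exploit samples needed when all traffic is drawn at random.

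## 1 Introduction

A pattern-extraction signature generator searches for a few tokens that occur in every exploit and never occur together in normal traffic. An attacker obstructs the search by adding red herrings to the exploits. Venkataraman, Blum and Song [20] modelled this attack by placing each of the $n$ critical tokens in a *reflecting set* of $k$ candidates. They proved that every algorithm makes $\Omega(n\log k)$ mistakes.

That count weighs two very different errors equally. A false negative lets an exploit through. A false positive can often be found and corrected offline, by replaying recorded traffic. The natural question is therefore how many exploits must get through when false positives are cheap.

Two results in [20] suggest different answers. Theorem 4.4 there bounds the false positives needed to miss fewer than $t$ exploits by roughly $k^{n/(t+1)}$ from below. This is only polynomial once $t$ is proportional to $n$, and an exhaustive algorithm does achieve such a trade. By this measure, red herrings gain the attacker no extra exploits. Theorem 5.3 there shows that linear separators miss about $n\ln k$ exploits when a normal packet may lack just one critical token. This leaves open whether the factor $\ln k$ is a defect of linear separators that a better algorithm could remove.

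We show, conditionally, that it is the cost of running in polynomial time. The following table gives the number of missed exploits when false positives are limited to a polynomial.

| Algorithm | Missed exploits | Conditions |
|---|---|---|
| Unlimited time | at most $n/s$, for any fixed $s$ | none |
| Winnow | at most $(1+o(1))\,n\ln k$ | $k\to\infty$ |
| Any polynomial-time algorithm | $\Omega\big(n\ln k/(\ln\ln k)^2\big)$ | exponential LWE; $\ln k\le n\le k^{O(1)}$ |
| Any polynomial-time algorithm | at least $(1-\varepsilon)\,n\ln k$ | Assumption 2; $k$ a large power of $n$ |

The first two rows are classical. The last two are our results, and hold for infinitely many sizes. To our knowledge, they give the first gap of more than a constant factor between efficient and unrestricted learners of noise-free conjunctions with no restriction on the hypothesis.

Both bounds come from exploits that look like fresh normal packets, even to an observer holding any polynomial amount of normal traffic. The first bound rests on a standard lattice assumption. The second needs a stronger assumption, for which we prove supporting evidence, and a new way to cover all but one point of a vector space.

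## 2 Definitions and Overview

### 2.1 Definitions

There are $n$ disjoint reflecting sets of $k$ tokens each, and $m=nk$. A *packet* specifies which tokens are present and which are missing. A *signature* chooses one *critical* token from each set, and *matches* a packet if all $n$ critical tokens are present. Packets matched by the true signature are *exploits*. All others are *normal*. A labelled sequence is *consistent* if some signature gives all of its labels.

An algorithm either *flags* or *passes* a packet. Flagging a normal packet is a false positive. Passing an exploit is a *miss*.

### 2.2 Overview of the Assumptions

A test has *advantage* $\eta$ if its acceptance probabilities on a *planted* input and a *null* input differ by $\eta$. Each assumption says that no test within the stated time has a fixed positive advantage at all large sizes.

**Learning with Errors (LWE):** Let $p$ be the least prime with $p\ge\lambda^2$. A planted input supplies samples $(a,\langle a,z\rangle+\xi)$. The secret $z\in\mathbb Z_p^\lambda$ is uniform and fixed, each $a\in\mathbb Z_p^\lambda$ is uniform, and each $\xi$ is a rounded centred Gaussian of standard deviation $\lambda$. A null input supplies uniform pairs $(a,b)$. The problem is due to Regev [16].

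**Assumption 1 (with exponent $\alpha$).** *For some $\delta>0$, LWE cannot be distinguished in time $2^{\delta\lambda^\alpha}$.*

The best known attacks take time $2^{\Theta(\lambda)}$. We call the case $\alpha=1$ *exponential LWE*.

**Planted AND:** There are $N$ variables with values in a set $\Sigma$ of size $\lfloor\sqrt N\rfloor$. A *term* is a list of $L=\lceil\ln^3N\rceil$ pairs (variable, value). A null input consists of $N^5$ terms whose pairs are all independent and uniform. A planted input starts from a null input and a uniform hidden assignment $\omega$. Each term is independently declared *true* with probability $N^{-3}$, and each pair $(v,\sigma)$ of a true term is replaced by $(v,\omega(v))$.

**Assumption 2.** *Planted AND cannot be distinguished in time polynomial in $N$.*

If pairs are viewed as vertices, the true terms form a small dense subhypergraph. For constant $L$, this is a partite, randomly planted form of the Dense versus Random conjecture of Chlamtáč, Dinitz and Makarychev [3], with densities in their conjectured hard range. It is also a relative of Feige's random AND hypothesis [9]. Our $L$ grows, and we do not derive Assumption 2 from either conjecture. We do prove that low-degree tests fail, even at polynomial degree.

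**Proposition 2.1. (Evidence for Assumption 2)** *Let $f$ be a sum of functions, each depending on at most $\sqrt N/L^2$ terms. Then*
$$|\mathbb E_{\rm planted}f-\mathbb E_{\rm null}f|\le O(N^{-1/2})\sqrt{\mathrm{Var}_{\rm null}f}.$$

All proofs are in the appendices.

## 3 Disguises

### 3.1 Motivation & Definitions

A reflecting set makes one token hard to tell from another. Against a defender with abundant normal traffic, the attacker needs whole exploits to be hard to tell from normal packets. We divide the traffic into $T$ *streams* and hide one exploit in each.

**Definition 3.1.** A *$T$-fold disguise* for a distinguishing problem is a randomized procedure. Given an input and an integer $H$, it outputs packets $x_e$ and $y_{e,1},\dots,y_{e,H}$ for each $e\in[T]$, in time polynomial in $m$ and $H$. For every $H$ polynomial in $m$, it has two properties.

1. **Consistency.** On a planted input, with probability $1-o(1)$, some signature matches every $x_e$ and no $y_{e,i}$.
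2. **Blending.** On a null input, the output is within total variation distance $o(1)$ of an *ideal* experiment of the following form. First choose random distributions $\mu_1,\dots,\mu_T$. Then draw all packets independently, with $x_e$ and the $y_{e,i}$ drawn from $\mu_e$.

### 3.2 Finding Disguises

Both of the following constructions are unconditional reductions.

**Theorem 3.2. (Disguises from LWE)** *Fix $\alpha\in(1/2,1]$ and $\beta>0$. Let $k=2^{\lceil\beta\lambda^\alpha\rceil}$ and $\ln k\le n\le k^{O(1)}$. Then LWE has a $T$-fold disguise with*
$$T=\Omega\!\left(\frac{n(\ln k)^{2-1/\alpha}}{(\ln\ln k)^2}\right).$$
*The exponent in its running time does not depend on $\beta$.*

Here a few critical tokens each hold a piece of the LWE secret, and an LWE equation ensures that one of them is missing from each normal packet. The secret is reused in every stream. A new exploit costs each of these tokens only a short offset.

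**Theorem 3.3. (Disguises from Planted AND)** *For every $\varepsilon>0$ and every large enough integer $a$, Planted AND has a $T$-fold disguise with $n=N^{1-o(1)}$, $k=n^a$ and $T\ge(1-\varepsilon)n\ln k$.*

The constant comes from the following accounting. Suppose that a critical token is missing from a fraction $\theta$ of a stream. Its look-alikes are then missing from the exploit with probability $\theta$, so the exploit uses up about $\theta$ of the attacker's total budget $n\ln k$. The critical tokens must together exclude almost the entire stream, so each exploit costs at least about 1.

To attain this cost, we cover all but one point of a superpolynomially large space by cells of total measure $1+o(1)$. A single cell reveals nothing about the uncovered point except that it lies outside the cell. The cells are coordinated by a key much shorter than the description of that point. Trilinear forms provide all of these properties at once (Lemma B.1), and the true terms distribute the keys.

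## 4 Adversarial Model with Many False Positives

### 4.1 Learning Model

We use the mistake-bound model, as in [20]. The algorithm receives a packet, flags or passes it, and is then told the correct label. It may be randomized and may keep any internal state. It is *efficient* if each step takes time polynomial in $m$ and the number of packets seen. It has a *polynomial budget* if its expected number of false positives is at most a fixed polynomial in $m$ on every consistent sequence.

Our adversary fixes its sequence in advance and never sees the algorithm's answers.

### 4.2 Results

We first record two upper bounds. They follow from the asymmetric form of the Halving algorithm [12] and from Winnow [14].

**Proposition 4.1. (Unlimited Time)** *For every $s\ge1$, there is an algorithm with at most $n/s$ misses and at most $k^sn\ln k$ false positives.*

**Proposition 4.2. (Winnow)** *For every integer $B\ge1$, there is an algorithm with at most $(1+1/B)\,n(1+\ln k)$ misses and at most $2Bn\ln k$ false positives. It is efficient when $B$ is polynomial in $m$.*

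Increasing the budget drives the first bound on misses down to any fraction of $n$. The second bound never falls below $n\ln k$. Our main theorems show that other efficient algorithms meet the same barrier.

**Theorem 4.3. (Efficient Algorithms under LWE)** *Suppose Assumption 1 holds with exponent $\alpha\in(1/2,1]$. Let $n=n(k)$ be computable in time polynomial in $k$, with $\ln k\le n\le k^{O(1)}$. For every efficient algorithm with a polynomial budget there is $\gamma>0$ such that, for infinitely many $k$, some consistent sequence causes at least*
$$\gamma\,\frac{n(\ln k)^{2-1/\alpha}}{(\ln\ln k)^2}$$
*misses in expectation.*

Every $\alpha>1/2$ gives an unbounded ratio to Proposition 4.1. For $\alpha=1$, the bound is within a factor $O((\ln\ln k)^2)$ of Proposition 4.2. The next theorem removes that factor.

**Theorem 4.4. (Sharp Bound)** *Suppose Assumption 2 holds. Fix $\varepsilon>0$, and let $k=n^a$ for an integer $a$ that is large enough in terms of $\varepsilon$. For every efficient algorithm with a polynomial budget, and for infinitely many $n$, some consistent sequence causes at least $(1-\varepsilon)n\ln k$ misses in expectation.*

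Neither $a$ nor the bound depends on the degree of the algorithm's running time or of its budget.

### 4.3 Practical Implications

**Discussion.** In the setting of Theorem 4.4, Winnow reaches $(1+\varepsilon)n\ln k$ misses with $O(n\ln k/\varepsilon)$ false positives. Allowing $m^{100}$ false positives and $m^{100}$ time lowers this by at most $2\varepsilon n\ln k$. The traffic contains enough information to do better by a factor $\ln k$, but no efficient algorithm can extract it.

**Comparison to the bound for linear separators.** The *overlap-ratio* $d$ of [20] is the largest fraction of critical tokens present in a normal packet. Their Theorem 5.3 forces $\log_{1/d}k$ mistakes from deterministic linear separators.

Fix an integer $g$ and replace every reflecting set in Theorem 4.4 by $g$ identical copies. Writing $n$ for the new number of sets, the overlap-ratio is at most $d=1-g/n$, and our bound becomes
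$$(1-\varepsilon)\frac ng\ln k=(1-\varepsilon+o(1))\log_{1/d}k.$$
In this range and under Assumption 2, their bound therefore extends, with its leading constant, to every efficient algorithm with a polynomial budget.

## 5 Training on Random Traffic

### 5.1 Learning Model

Many signature generators are trained once, on two pools of packets. Fix a signature, a distribution on its exploits and a distribution on normal packets. A *batch algorithm* receives $t$ independent exploits and polynomially many independent normal packets, where it chooses both numbers in advance. It outputs a classifier. It is efficient if training and classification take time polynomial in $m$.

Its *score* is its expected detection rate minus its expected false positive rate. Random guessing has score 0, and the true signature has score 1.

### 5.2 Results

**Proposition 5.1. (Unlimited Time)** *For every $t$ polynomial in $m$, some batch algorithm always has score at least $1-n/t-1/k$.*

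**Theorem 5.2. (Efficient Batch Algorithms)** *Take the assumption and parameters of either Theorem 4.3 or Theorem 4.4, and let $T_0$ be that theorem's bound, with $\gamma$ depending on the algorithm in the first case. For every efficient batch algorithm and every $\eta>0$, at infinitely many sizes there are a signature and two distributions on which the score is at most $t/T_0+\eta$.*

### 5.3 Practical Implications

Early in an outbreak, exploit samples are the scarce resource. With unlimited time, a large normal pool reduces the number needed for a constant score to $O(n)$. Under exponential LWE, an efficient generator still needs $n(\ln k)^{1-o(1)}$. The attacker does not have to order the exploits or poison either pool.

These are worst-case bounds over distributions of normal traffic. They do not say that real traffic is this difficult. They say that a better efficient guarantee would have to rely on further properties of the traffic.

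## 6 Related Work

The reflecting-set model and the two lower bounds that motivate our question are from [20]. Red-herring attacks on particular systems appear in [15]. Polymorphic blending attacks [10] imitate chosen statistics of normal traffic, whereas a disguise withstands every efficient test. Helmbold, Littlestone and Long [12] study trade-offs between the two kinds of mistake for general classes.

Gaps between statistical and computational sample complexity are known for classes built from cryptography [7, 17] and for halfspaces over sparse inputs [5]. The closest result we know for conjunctions comes from group testing, where Coja-Oghlan et al. [4] prove constant-factor gaps against low-degree algorithms on random designs. None of these results concerns the number of mistakes on one label when mistakes on the other are nearly free. Daniely and Shalev-Shwartz [6] derive hardness of learning from random formulas, and Vardi [19] derives hardness of learning juntas from subexponential LWE. Those results rule out polynomial-time learning altogether. Conjunctions are easy to learn, so our reductions must account for the cost of each exploit.

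We use several earlier ideas. Trading LWE dimension for sparsity, by letting one coordinate stand for a piece of a vector, appears in [1, 11]. Our argument for hiding one token among random ones is a simple case of soft covering [21]. Covers of a vector space minus a point by affine subspaces were studied by Jamison [13]; Lemma B.1 adds the hiding property and the short key. Proposition 2.1 uses the samplewise low-degree method of [2], and Dhawan, Mao and Wein [8] prove low-degree bounds for dense subhypergraphs of constant arity.

Some assumption is unavoidable. The algorithm of Proposition 4.1 needs only approximate counts, which can be computed efficiently if $\mathrm P=\mathrm{NP}$ [18].

## 7 Conclusion

With unlimited computation, abundant normal traffic makes the number of missed exploits independent of the number of red herrings. Under exponential LWE, efficient algorithms lose nearly all of this benefit. Under the Planted AND assumption, with $k$ a large power of $n$, they cannot improve on Winnow's $n\ln k$ by more than a small fraction. It remains open whether the sharp bound follows from a standard assumption.

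## A Proof for Section 2

### A.1 Proof for Proposition 2.1

Put $\rho=N^{-3}$ and $\mu=N/|\Sigma|\ge\sqrt N$. Given $\omega$, a true term has likelihood ratio
$$\ell_\omega=|\Sigma|^L\cdot\mathbf 1[\text{all its pairs agree with }\omega]$$
with respect to a null term. If $\omega$ and $\omega'$ agree on $X$ variables, then $\mathbb E_{\rm null}[\ell_\omega\ell_{\omega'}]=(X/\mu)^L$. Call this quantity $Y$.

The likelihood ratio of the whole input is $\sum_S\Lambda_S$, where $S$ ranges over sets of term indices and
$$\Lambda_S=\mathbb E_\omega\prod_{i\in S}\rho\,\big(\ell_\omega(\text{term }i)-1\big).$$
Under the null distribution, $\Lambda_S$ is orthogonal to every function that ignores some term of $S$. In particular, the $\Lambda_S$ are mutually orthogonal. With $D=\sqrt N/L^2$, Cauchy–Schwarz gives
$$|\mathbb E_{\rm planted}f-\mathbb E_{\rm null}f|^2\le \mathrm{Var}_{\rm null}f\cdot\sum_{1\le j\le D}\binom{N^5}{j}\rho^{2j}\,\mathbb E(Y-1)^j ,$$
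where $\omega,\omega'$ are independent, so that $X$ is binomial with mean $\mu$.

Expand $X^r$ as a sum of products of indicators. Each successive indicator either repeats one of fewer than $r$ earlier ones or is new, so $\mathbb EX^r\le(\mu+r)^r$. For $j\le D$ this gives $\mathbb EY^j\le e^{L^2j^2/\mu}\le e^j$. Since $|Y-1|^j\le1+Y^j$ and $N^5\rho^2=1/N$, the sum is at most $\sum_{j\ge1}N^{-j}(1+e^j)=O(1/N)$. ∎

## B Proofs for Section 3

Inequalities in this appendix are for all sufficiently large sizes. We treat uniform sampling from finite sets as exact, since it can be done with exponentially small error.

### B.1 Proof for Theorem 3.2

**Parameters.** Put
$$r=\Big\lfloor\frac{\ln k}{2\ln p}\Big\rfloor,\qquad c=\lceil\lambda/r\rceil,\qquad g=8c,\qquad t=\Big\lfloor\frac{\ln k}{2\ln g}\Big\rfloor .$$
Split the $\lambda$ coordinates into $c$ pieces of size at most $r$. Write $a_j$ and $z_j$ for the $j$th pieces of $a$ and $z$.

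Form $\lfloor n/c\rfloor$ disjoint groups of $c$ reflecting sets. Each group serves $t$ streams, so $T=\lfloor n/c\rfloor t$. We have
$$c=O\big((\ln k)^{1/\alpha-1}\ln\ln k\big)=o(n),\qquad t=\Omega(\ln k/\ln\ln k).$$
This gives the claimed bound on $T$.

**Tokens and packets.** We compute in $\mathbb Z_{pg}$, and write $|x|$ for the cyclic distance from $x$ to 0. Multiplication by $g$ embeds $\mathbb Z_p$ in $\mathbb Z_{pg}$, and multiplication by $p$ embeds $\mathbb Z_g$.

The $j$th set of a group has one token for each pair $(\zeta,\tau)$, where $\zeta$ is a possible value of $z_j$ and $\tau\in\mathbb Z_g^t$. This uses at most $p^rg^t\le k$ tokens.

A packet in the $i$th stream of a group is described by $(a,\theta)\in\mathbb Z_p^\lambda\times\mathbb Z_{pg}^c$. The token $(\zeta,\tau)$ of the group's $j$th set is present exactly when
$$|g\langle a_j,\zeta\rangle+p\tau_i-\theta_j|\le p .\tag{1}$$
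Unused tokens, and all tokens outside the group, are present.

**The procedure.** For each stream $e$, let $x_e$ have a uniform description $(a^*,\theta^*)$. To produce each $y$-packet of the stream, take a fresh input sample $(a,b)$ and a uniform $\nu\in\{0,\dots,g-1\}$. Choose $\varphi\in\mathbb Z_{pg}^c$ uniformly subject to
$$\sum_j\varphi_j=gb+pg/2+\nu .$$
Output the packet described by $(a^*+a,\ \theta^*+\varphi)$. Writing down a packet takes time $m\cdot\mathrm{poly}(\lambda)=m^{1+o(1)}$.

**Blending.** On a null input, $gb+\nu$ is uniform in $\mathbb Z_{pg}$ and independent of $a$. Hence $(a,\varphi)$ is uniform. All the descriptions, including those of the $x_e$, are therefore independent and uniform.

**Consistency.** Consider a planted input. Each noise term exceeds $p/8$ in absolute value with probability $e^{-\Omega(\lambda^2)}$. We use $2^{O(\lambda)}$ samples, so with probability $1-o(1)$ none does.

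In the $j$th set of each group, choose the token $(z_j,\tau)$, where $\tau_i$ makes (1) hold for the exploit of the group's $i$th stream. Such a value exists because the multiples of $p$ are spaced $p$ apart. This signature matches every $x_e$.

Suppose that it also matched a $y$-packet. Subtracting the two instances of (1) cancels $\tau_i$, and gives $|g\langle a_j,z_j\rangle-\varphi_j|\le2p$ for each $j$. Summing over $j$ gives
$$|g\xi+pg/2+\nu|\le2pc=pg/4 .$$
The left side is at least $pg/2-pg/8-g>pg/4$, a contradiction. ∎

### B.2 A Covering Lemma

Let $q$ be prime, and let $U$ be the space of trilinear forms on $\mathbb F_q^b$. Thus $|U|=q^{b^3}$.

A *key* is a triple $(f_i),(f'_j),(f''_l)$ of ordered bases of $\mathbb F_q^b$. A *role* is a tuple $(i,j,l,c)\in[b]^3\times\mathbb F_q^*$, and its *level* is $r=\max(i,j,l)$.

A centre $u^*\in U$, a key and a role together determine a *cell*. If $i=r$, the cell consists of all $u\in U$ with
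$$(u-u^*)(f_{i'},f'_j,f''_l)=0\quad\text{for all }i'<i,\qquad (u-u^*)(f_i,f'_j,f''_l)=c .$$
If $i<r=j$, the definition is the same with the second argument varying in place of the first. Otherwise the third argument varies.

**Lemma B.1.**

(a) *For every centre and key, the union of the cells over all roles is $U\setminus\{u^*\}$.*

(b) *For each role of level $r$ there is an efficiently samplable distribution $P$ on affine subspaces of $U$, not depending on the centre, with two properties. Every point lies in a $P$-random subspace with probability $q^{-r}$. For every $u^*$, the cell given by a uniform key has the law of $P$ conditioned on not containing $u^*$.*

*Proof.* (a) No cell contains $u^*$, because $c\ne0$. If $u\ne u^*$, choose $(i,j,l)$ with $c=(u-u^*)(f_i,f'_j,f''_l)\neq0$ and with $i+j+l$ as small as possible. Lowering any one index gives the value 0. So $u$ lies in the cell of role $(i,j,l,c)$.

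(b) By symmetry, assume $i=r$. Let $V=\mathrm{span}(f_1,\dots,f_r)$, and define $\pi:U\to V^*$ by
$$\pi(u)=u(\cdot,f'_j,f''_l)|_V .$$
This map is linear, and it is onto because $f'_j$ and $f''_l$ are nonzero. The cell is the fibre $\pi^{-1}(\pi(u^*)+\phi)$, where $\phi\in V^*$ vanishes on $f_1,\dots,f_{r-1}$ and has $\phi(f_r)=c$.

Condition on $V$, $f'_j$ and $f''_l$. Then $(f_1,\dots,f_r)$ is a uniform ordered basis of $V$. Since $GL(V)$ acts transitively on nonzero functionals, $\phi$ is uniform on $V^*\setminus\{0\}$. The cell is therefore uniform among the $q^r-1$ fibres of $\pi$ that avoid $u^*$.

Define $P$ by drawing $\pi$ from a uniform key and then choosing uniformly among all $q^r$ fibres. For every $\pi$, the chosen fibre avoids $u^*$ with probability $1-q^{-r}$. Conditioning on this event thus leaves the law of $\pi$ unchanged, and both properties follow. ∎

Give a role of level $r$ the *cost* $-\ln(1-q^{-r})\le1/(q^r-1)$. The $q-1$ roles of level 1 have total cost at most 1. There are at most $3r^2(q-1)$ roles of level $r$, so for large $q$ all the remaining roles have total cost at most
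$$\sum_{r\ge2}3r^2q^{1-r}\le13/q .\tag{2}$$

### B.3 Proof for Theorem 3.3

**Parameters.** Put $C=a-19$, $b=\lfloor(\ln N)^{2/5}\rfloor$ and $z=\lceil20\ln\ln N\rceil$. Let $q$ be a prime in $[z^2,2z^2]$. Let $\mathcal K$ be the set of keys, so that $\ln|\mathcal K|=\Theta(b^2\ln q)$. Let $R$ be the largest integer with $|\mathcal K|^R\le N^{1/4}$, and put $h=\lceil C\ln N/R\rceil$. Then
$$R=(\ln N)^{1/5+o(1)},\qquad h=(\ln N)^{4/5+o(1)},\qquad hR=(C+o(1))\ln N .$$
Set
$$n=\lceil(1+\varepsilon/4)N/h\rceil,\qquad k=n^a,\qquad T=NR .$$
Since $\ln k\le a\ln N$, we have $n\ln k\le(1+\varepsilon/4+o(1))(1+19/C)\,T$. Thus $T\ge(1-\varepsilon)n\ln k$ when $a$ is large enough.

**Streams and roles.** The streams are the pairs $e=(v,s)$, where $v$ is a variable and $s\in[R]$. Choose an independent uniform centre $u_e^*\in U$ for each stream.

Assign roles to the positions of a term, in the same way for every term. Each role of level 1 receives $h$ positions, and each other role receives $zh$ positions. This uses at most $zhqb^3=(\ln N)^{2+o(1)}\le L$ positions. We ignore the rest.

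**Decoding keys.** Fix a map that assigns the same number of values in $\Sigma$ to each element of $\mathcal K^R$, leaving fewer than $N^{1/4}$ values unassigned. Use it to decode the value at each position of each term into $R$ keys. At a position whose value is unassigned, draw $R$ fresh uniform keys.

On a null input, all these keys are independent and uniform, conditionally on the variables appearing in the terms.

**Tokens and packets.** A packet is described by a stream $e$ and a point $u\in U$. We define three kinds of token.

- *Term tokens.* Each term has a family of $k_0=N^{C+13}$ tokens. A token holds one affine subspace of $U$ for each position of the term and each $s\in[R]$. If the position contains the variable $v$, this subspace belongs to the stream $(v,s)$. The token is missing from $(e,u)$ exactly when one of its subspaces belonging to $e$ contains $u$.

  One uniformly chosen token in each family is *special*. Each of its subspaces is the cell determined by the stream's centre, the position's $s$th key and the position's role. Every subspace of every other token is drawn independently from the distribution $P$ of its role.

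- *Patch tokens.* For each stream $e$, each of the $b^3$ coordinates of $U$ and each $c\in\mathbb F_q$, there is one token. It is missing from $(e',u)$ exactly when $e'=e$ and that coordinate of $u$ differs from $c$.

- *Idle tokens.* These are always present.

There are $N^{C+18}+Tb^3q<k$ tokens of the first two kinds. We add idle tokens to bring the total to $k$. Each of the $n$ reflecting sets is a copy of this collection.

**The procedure.** Let $x_e$ be the packet $(e,u_e^*)$. Let each $y_{e,i}$ be $(e,u)$ for a fresh uniform $u\in U$. This takes time polynomial in $m$ and $H$.

**Blending.** Consider a null input, and condition on the variables in all terms and on the centres. Fix a term. Let $Q$ be the law of a non-special token in its family. Let $G$ be the event that each of the token's subspaces avoids the centre of its stream.

The keys are independent and uniform. By Lemma B.1(b), the special token therefore has law $Q(\cdot\mid G)$, independently across terms. By (2),
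$$-\ln Q(G)\le hR\,(1+13z/q)\le(C+1)\ln N .$$

Compare the family with $k_0$ independent draws from $Q$. The likelihood ratio is the number of tokens satisfying $G$, divided by $k_0Q(G)$. Under independent draws, this ratio has mean 1 and variance at most $1/(k_0Q(G))\le N^{-12}$. The total variation distance is thus at most $N^{-6}$ for one family, and at most $1/N$ for all $N^5$ families together.

Replace every family by independent draws. The token definitions are then independent of the centres. Given these definitions, all packets are independent, and each packet of stream $e$ has the law of $(e,u)$ for uniform $u$. This is an ideal experiment.

**Consistency.** Consider a planted input. With probability $1-o(1)$ it has at least $N^2/2$ true terms. Their variables are independent and uniform. We will select about $N/h$ true terms that supply every role at almost every variable, and then patch the remaining variables.

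*Step 1: roles of level 1.* Put $\delta=(\ln N)^{-4}$. Call a pair (variable, role of level 1) a *seat*. Scan the true terms in order. Select a term if its $h(q-1)$ positions of level 1 occupy distinct seats, none of them occupied by an earlier selected term. Stop after $J=\lfloor(1-\delta)N/h\rfloor$ selections.

Reveal the variables of a candidate term one at a time. At every point, at least $\delta N$ seats of each role are free. The term is therefore selected with conditional probability at least
$$\delta^{h(q-1)}=\exp\big(-(\ln N)^{4/5+o(1)}\big)=N^{-o(1)} .$$
We need $J\le N$ selections from at least $N^2/2$ terms. By a Chernoff bound, the scan succeeds with probability $1-o(1)$. At most $\delta N+h$ seats of each role then remain free.

*Step 2: the other roles.* The scan did not inspect positions of higher level, so their variables are still independent and uniform. A given variable fails to appear in a given higher role among the selected terms with probability
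$$(1-1/N)^{Jzh}\le e^{-z/2}\le(\ln N)^{-10}.$$

*Step 3: bad variables.* Call $v$ *good* if it appears in every role among the selected terms and $\omega(v)$ is an assigned value. Otherwise call it *bad*. There are three ways to be bad.

- At most $q(\delta N+h)$ variables lack a role of level 1.
- In expectation, at most $qb^3N(\ln N)^{-10}$ variables lack a higher role.
- In expectation, $O(N^{3/4})$ variables have an unassigned value.

Each quantity is $o(N/\ln^3N)$. By Markov's inequality, with probability $1-o(1)$ at most $N/\ln^3N$ variables are bad.

*Step 4: the signature.* Take the special tokens of the $J$ selected terms. For each stream $e$ of each bad variable, also take the $b^3$ patch tokens that specify the coordinates of $u_e^*$. The number of patch tokens taken is at most
$$Rb^3N/\ln^3N=N(\ln N)^{-8/5+o(1)}=o(N/h).$$
We have thus taken at most $n$ tokens. Use their copies in distinct reflecting sets, and choose idle tokens in the remaining sets.

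All these tokens are present in every $x_e$, since no cell contains its centre.

Now let $e=(v,s)$ and $u\ne u_e^*$. If $v$ is bad, a chosen patch token is missing from $(e,u)$. If $v$ is good, every occurrence of $v$ in a selected term has the value $\omega(v)$, and so decodes to the same keys. The chosen special tokens then hold cells for $e$ in every role, all with one common key. By Lemma B.1(a), one of these cells contains $u$.

The signature therefore matches $(e,u)$ if and only if $u=u_e^*$. Some $y$-packet lands on its centre with probability at most $THq^{-b^3}$. This is $o(1)$, because $TH$ is polynomial in $N$ and $b^3=\Theta((\ln N)^{6/5})$. ∎

## C Proofs for Section 4

### C.1 Proof for Proposition 4.1

Keep the set of signatures consistent with the labels seen so far. Flag a packet if at least a fraction $k^{-s}$ of them match it. A miss multiplies the size of the set by at most $k^{-s}$. A false positive multiplies it by at most $1-k^{-s}$. The size starts at $k^n$ and never falls below 1, which gives both bounds. ∎

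### C.2 Proof for Proposition 4.2

Put $\kappa=1+1/B$, and give each token weight $1/k$. Flag a packet if its missing tokens have total weight less than $1/\kappa$. After a false positive, multiply their weights by $\kappa$. After a miss, set their weights to 0.

Critical tokens never lose weight, and no weight ever exceeds 1. Each false positive multiplies some critical weight by $\kappa$. The number $F$ of false positives therefore satisfies
$$F\le n\ln k/\ln\kappa\le(B+1)\,n\ln k .$$

The total weight starts at $n$. A false positive adds at most $1/(B\kappa)$, and a miss removes at least $1/\kappa$. So the number of misses is at most $\kappa n+F/B\le\kappa n(1+\ln k)$. ∎

### C.3 Proofs for Theorems 4.3 and 4.4

We run algorithms with a clock, so that they also halt on inconsistent sequences. An answer that is not given in time counts as a pass.

**Lemma C.1.** *Suppose a problem has a $T$-fold disguise, and fix $\eta\in(0,1)$. Suppose that, at all large sizes, an efficient algorithm with a polynomial budget has at most $(1-\eta)T$ expected misses on every consistent sequence. Then some test has advantage $3\eta/4-o(1)$ and runs in time $m^{O(1)}$. The exponent depends only on the exponents of the algorithm, its budget and the disguise.*

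*Proof.* Let $F$ be the budget. Put $F'=\lceil4F/\eta\rceil$ and $H=mT(F'+1)$.

The test runs the disguise and chooses independent uniform indices $J_1,\dots,J_T\in[H]$. For $e=1,\dots,T$ in turn, it presents $y_{e,1},\dots,y_{e,J_e-1}$ as normal packets, followed by $x_e$ as an exploit. It accepts if the algorithm flags at least one $x_e$ and makes at most $F'$ false positives.

On a planted input, the sequence is consistent with probability $1-o(1)$. Fix such a sequence. By Markov's inequality, all $T$ exploits are missed with probability at most $1-\eta$, and there are more than $F'$ false positives with probability at most $\eta/4$. The test therefore accepts with probability at least $3\eta/4-o(1)$.

On a null input, we may pass to the ideal experiment at a cost of $o(1)$. Fix $e$, the distributions, the algorithm's coins and the history before stream $e$. The packets presented in this stream have the same law as the first $J_e$ of $H$ independent draws from $\mu_e$.

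Imagine presenting all $H$ draws as normal packets. The algorithm answers before it sees a label, so its answer on $x_e$ equals its answer at position $J_e$ of this imagined run. To flag $x_e$ after at most $F'$ false positives, it needs $J_e$ to be among the first $F'+1$ flagged positions of that run. Since $J_e$ is independent of the run, this has probability at most $(F'+1)/H$. A union bound over $e$ shows that the test accepts with probability at most $1/m+o(1)$. ∎

*Proof of Theorem 4.3.* Fix the algorithm and use the disguise of Theorem 3.2. Since $n\le k^{O(1)}$, the test of Lemma C.1 takes time at most $k^A$ at large sizes, for a constant $A$ independent of $\beta$. Choose $\beta<\delta/A$, with $\delta$ from Assumption 1. The test then runs in time $2^{\delta\lambda^\alpha}$.

If the algorithm had at most $T/2$ expected misses at all large sizes, the test would contradict the assumption. So it has more than $T/2$ expected misses on some consistent sequence for infinitely many $k$. ∎

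*Proof of Theorem 4.4.* Apply Theorem 3.3 with $\varepsilon/2$ and Lemma C.1 with $\eta=\varepsilon/2$. Here $m$ is polynomial in $N$. By Assumption 2, for infinitely many $n$ some consistent sequence causes more than $(1-\varepsilon/2)T\ge(1-\varepsilon)n\ln k$ expected misses. ∎

## D Proofs for Section 5

### D.1 Proof for Proposition 5.1

Run the algorithm of Proposition 4.1 with $s=1$. Put $F=kn\ln k$ and $H=\lceil kF\rceil$. Training has $t$ phases. In each phase, present a uniformly random number in $\{0,\dots,H-1\}$ of fresh normal packets, record the current classifier, and present one fresh exploit. Output one of the $t$ recorded classifiers at random.

There are at most $n$ misses in total, so the expected miss rate is at most $n/t$. If any phase were continued for $H$ normal packets, it would contain at most $F$ false positives. Hence each recorded classifier has expected false positive rate at most $F/H\le1/k$. ∎

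### D.2 Proof for Theorem 5.2

Let the algorithm use $S$ normal packets. Take a $T$-fold disguise with $T\ge T_0$, choosing $\beta$ in the LWE case so that the following test runs within the time of Assumption 1. Run the disguise with $H=m(S+1)$.

Train the algorithm on the uniform distribution over the $x_e$ and the uniform distribution over the $y_{e,i}$. Then choose a fresh uniform pair $(e,i)$, and put
$$\Delta=\mathbf 1[x_e\text{ is flagged}]-\mathbf 1[y_{e,i}\text{ is flagged}].$$
The test accepts with probability $(1+\Delta)/2$.

On a null input, pass to the ideal experiment. The index of $x_e$ was drawn during training with probability at most $t/T$, and the index of $y_{e,i}$ with probability at most $1/m$. If neither was drawn, the two packets have the same law given the training data. Hence $\mathbb E\Delta\le t/T+o(1)$.

On a planted input, with probability $1-o(1)$ the two distributions are supported on the exploits and the normal packets of one signature. Conditionally on these distributions, $\mathbb E\Delta$ is the algorithm's score. If the score exceeded $t/T_0+\eta$ for all such distributions at all large sizes, the test would have advantage at least $\eta/2-o(1)$. This contradicts the assumption. ∎
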